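\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\1{\mathbf{1}}
\def\Pv{\mathrm{Pval}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\square$\medskip}

\title{Sharp relative-error approximation of small $p$-values\\ in rank-based change-point detection for censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rank statistic introduced by Lung-Yut-Fong, L\'evy-Leduc and Capp\'e for detecting a change in $P$ doubly censored observations. Its null distribution is known to converge to the Kolmogorov law. We replace this limit theorem by a finite-sample tail approximation that requires only exchangeability. After a saddlepoint correction, the Kolmogorov tail at $b$ has relative error $O((1+b)L)$, where $L$ is the Lyapunov ratio of the scores. For every nondegenerate i.i.d.\ model, the corrected approximation is accurate for $b=o(P^{1/2})$, whereas the uncorrected one is accurate exactly in the range $b=o(P^{1/4})$. We also show that the distance to the Kolmogorov law is of exact order $L$ whenever no single score dominates.
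\end{abstract}

\section{Introduction}

Locating the target of an attack in network traffic calls for one change-point test per destination address, and thus for thousands of tests in each observation window. Each test must then be run at a very small level. In this regime, an approximation of the null distribution is useful only if its \emph{relative} error is small.

The tests considered here descend from the rank test of \cite{pettitt}. \cite{gombay} treated one-sided censoring. \cite{llc}, hereafter LLC, allowed two-sided censoring and ties. Their Theorem~1 states that, for i.i.d.\ observations from a fixed nondegenerate law, the test statistic converges to the supremum of the absolute value of a Brownian bridge. A multivariate extension is given in \cite{llc2}. These limit theorems provide no rate, and do not apply to levels that tend to zero.

Conditionally on the scores, the statistic is the largest absolute partial sum of a randomly permuted vector. Three lines of work bear on its distribution. The first one approximates the whole path. \cite{barbour} bound the error for smooth functionals, and \cite{bg} construct a coupling with logarithmic error when the scores belong to a fixed finite set. Such a coupling yields an absolute error $O(P^{-1/2}\log P)$, and relative accuracy for thresholds $b=o(P^{1/6})$. The second one gives Berry--Esseen, saddlepoint and Cram\'er-type results for a single permutation sum, see \cite{bolthausen}, \cite{robinson} and \cite{hrw}. The third one deals with maxima of sums of independent variables, see \cite{nagaev}, \cite{lsw} and, most recently, \cite{lssx}. For maxima of rank statistics, \cite{praagman} studies large deviations on the logarithmic scale. Finer results are available for special bridges, such as two-valued scores \citep{gk} or conditioned random walks \citep{siegmund}. We know of no Cram\'er-type theorem for the maximum with arbitrary scores.

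Our main contribution is such a theorem. It holds for every score vector, with absolute constants, and neither the order of its error nor its range can be improved in general. We also determine the exact rate of convergence in the theorem of LLC, and the exact range in which their $p$-value is accurate.

Section~\ref{sec:method} describes the test and states the results. Section~\ref{sec:iid} applies them to i.i.d.\ data. The proofs are in the appendix.

\section{Description of the method}\label{sec:method}

\subsection{The change-point test}

We observe lower and upper bounds $\underline X(i)\le\overline X(i)$, $1\le i\le P$. The scores and the statistic of LLC are
$$
U_i=\sum_{j=1}^P\bigl\{\1(\underline X(i)>\overline X(j))-\1(\overline X(i)<\underline X(j))\bigr\},\qquad
Y_i=\frac{U_i}{(\sum_jU_j^2)^{1/2}},\qquad
W_P=\max_{k\le P}\Bigl|\sum_{i=1}^kY_i\Bigr| .
$$
Their $p$-value is $\Pv(W_P)$ where, $B$ being a Brownian bridge,
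$$
\Pv(b)=\PP\Bigl(\sup_{t}|B_t|>b\Bigr)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2b^2}\quad(b>0),\qquad \Pv(0)=1 .
$$
If all the $U_i$ vanish, we set $W_P=0$ and all $p$-values equal to one.

Our null hypothesis is that the $P$ pairs are exchangeable. Let $y=(y_1,\dots,y_P)$ be the sorted vector of the $Y_i$, and $\PP_y$ the conditional probability given $y$. Then $\sum y_i=0$, $\sum y_i^2=1$, and under $\PP_y$ the vector $Y$ is a uniform permutation of $y$. Theorems~\ref{th:main} and~\ref{th:rate} use no other property of the scores. Put
$$
\delta=\max_i|y_i|,\qquad L=\sum_i|y_i|^3,\qquad \gamma=\sum_iy_i^3,\qquad \kappa=\sum_iy_i^4 .
$$
These quantities satisfy
\begin{equation}\label{eq:moments}
\max(\delta^3,P^{-1/2})\le L\le\delta,\qquad \gamma^2\le L^2\le\kappa\le\delta L .
\end{equation}

\subsection{The corrected $p$-value}

For $0<t<1$ and $b\ge0$, define
$$
\psi(t,\theta)=\sum_{i=1}^P\log(1-t+te^{\theta y_i}),\qquad
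I_t(b)=\sup_{\theta\ge0}\{\theta b-\psi(t,\theta)\},\qquad
I(b)=\inf_{0<t<1}I_t(b),
$$
and, with $\Pv(\infty)=0$,
$$
\Pv^\star(b)=\Pv\bigl(\sqrt{I(b)/2}\bigr).
$$
The corrected $p$-value is $\Pv^\star(W_P)$. Computing it is a convex--concave problem in two variables, and each evaluation of $\psi$ takes $O(P)$ operations.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for every $P$, every $y$ and every $0\le b\le c/\delta$,
\begin{equation}\label{eq:main}
\left|\frac{\PP_y(W_P>b)}{\Pv^\star(b)}-1\right|\le C(1+b)L .
\end{equation}
In the same range, with an absolute implied constant,
\begin{equation}\label{eq:Iexp}
I(b)=2b^2+\tfrac49(3\kappa-2\gamma^2)\,b^4\,\{1+O(b\delta)\}.
\end{equation}
\end{theorem}

\begin{remark}
There is no cubic term in (\ref{eq:Iexp}), however skewed the scores are. The quartic term never vanishes, since $\kappa\le3\kappa-2\gamma^2\le3\kappa$. For small $\delta$, the uncorrected tail is therefore accurate while $b^4\kappa$ is small, and too large in the rest of the range.
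\end{remark}

The second result shows that $L$ is the true order of the error for each score vector with small $\delta$, and not only in the worst case.

\begin{theorem}\label{th:rate}
There are absolute constants $c,C>0$ such that, for every $y$ with $\delta\le c$,
$$
cL\le\int_1^2\{\Pv(b)-\PP_y(W_P>b)\}\,db\le\sup_{b\ge0}|\PP_y(W_P>b)-\Pv(b)|\le CL .
$$
The last inequality holds for all $\delta$.
\end{theorem}

\begin{remark}\label{rem:sharp}
The factor $1+b$ in (\ref{eq:main}) is also needed. Take uncensored binary data with as many zeros as ones, so that $|y_i|=L=\delta=P^{-1/2}$. Then $\PP_y(W_P>b)$ is constant on each interval $[kL,(k+1)L)$. If this interval lies in $[1,c\sqrt P]$, then $\log\Pv^\star$ decreases across it by at least a constant times $bL$, by Lemma~\ref{lem:rate}(c) below. So the relative error is of order $bL$ somewhere in each such interval. In particular, it does not vanish uniformly when $b$ is of order $\sqrt P$.
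\end{remark}

\begin{remark}
The amount of censoring may depend on $P$. Suppose for instance that $m\ge2$ distinct values are observed exactly, and that every other observation is an interval containing all of them. Then $L$ and $\delta$ are of order $m^{-1/2}$, and the approximation is accurate for large $m$, however small $m/P$ is.
\end{remark}

\section{Application to i.i.d.\ data}\label{sec:iid}

Let the observations be i.i.d.\ copies of $(\underline X,\overline X)$. Let $F$ and $G$ be the distribution functions of $\overline X$ and $\underline X$, respectively. The assumption of Theorem~1 of LLC can be written as
\begin{equation}\label{eq:cond}
\varsigma^2:=\PE\bigl[\{F(\underline X^-)+G(\overline X)-1\}^2\bigr]>0 .
\end{equation}

\begin{corollary}\label{cor}
Under (\ref{eq:cond}), there are $c_1,C_1,P_1>0$, depending only on $\varsigma$, with the following properties.
\begin{itemize}
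\item[(i)] For $P\ge P_1$, $\;c_1P^{-1/2}\le\sup_b|\PP(W_P>b)-\Pv(b)|\le C_1P^{-1/2}$.
\item[(ii)] $\sup_{0\le b\le b_P}|\PP(W_P>b)/\Pv(b)-1|\to0$ if and only if $b_P=o(P^{1/4})$.
\item[(iii)] For $P\ge P_1$ and $e^{-c_1P}\le\alpha<1$,
$$
\left|\frac{\PP(\Pv^\star(W_P)<\alpha)}{\alpha}-1\right|\le C_1\sqrt{\frac{\log(2/\alpha)}{P}} .
$$
\end{itemize}
\end{corollary}

Suppose that $D$ series with this law are each tested at level $\alpha/D$, with $\alpha$ fixed. By (iii), the corrected test raises $\alpha(1+o(1))$ false alarms on average as soon as $\log D=o(P)$. For the uncorrected test, the range in (ii) corresponds to $\log D=o(\sqrt P)$.

For continuous uncensored data, $\gamma=0$ and $\kappa\sim9/(5P)$, so the quartic term in (\ref{eq:Iexp}) is asymptotic to $12b^4/(5P)$. For the binary scores of Remark~\ref{rem:sharp} it is $4b^4/(3P)$, in agreement with the exact formula of \cite{gk}.

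\section{Conclusion}

A transformation computed from the scores makes the Kolmogorov law accurate in relative terms down to levels $e^{-o(P)}$. No continuity assumption or model for the censoring is needed. The error bounds are of optimal order, but we have not evaluated their constants, so they do not give a numerical guarantee for a specific short window. Since only the permutation structure is used, Theorems~\ref{th:main} and~\ref{th:rate} apply to any CUSUM of exchangeable scores, centered by their mean and divided by their Euclidean norm.

\appendix
\section{Appendix}

We fix $y$ and write $\PP$ for $\PP_y$. The constants $C,c'>0$ and those implied by $O(\cdot)$ are absolute and may change from line to line. The constant $c$ is taken small enough once the constants appearing in the intermediate estimates have been fixed. We write $s=1-t$, $v=t(1-t)$, $\rho(t)=1/(2v)$, $I_t=I_t(b)$ and $I=I(b)$.

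We use the inequalities of Doob, Bernstein and Hoeffding, and the Berry--Esseen theorem for independent summands, in their usual forms.

\subsection{Proof of Theorem \ref{th:main}}

For large $b$, we express the crossing probability as a weighted expected time spent just beyond the threshold. This quantity involves only fixed-time distributions, which are handled by Cram\'er's tilting. Relating crossings to occupation times is a classical idea, see \cite{aldous}. Our weight makes the relation exact for the Brownian bridge and takes into account the variance of the scores not yet drawn.

\paragraph{1. The rate function.}

\begin{lemma}\label{lem:rate}
Let $0<b\le c/\delta$.
\begin{itemize}
\item[(a)] If $v\ge12b\delta$, the supremum defining $I_t$ is attained at some $\theta_t\in[b/(ev),eb/v]$, and
$$
\theta_t=\frac bv+O\Bigl(\frac{b^2L}{v^2}\Bigr),\qquad
\frac ve\le\psi_{\theta\theta}(t,\theta_t)=v+O(bL),\qquad
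\frac{b^2}{6v}\le I_t=b^2\rho(t)+O\Bigl(\frac{b^3L}{v^2}\Bigr).
$$
\item[(b)] We have $I=I_{t^*}$ with $t^*=\frac12+O(bL)$. For $|u|\le0.485$,
$$
7b^2u^2\le I_{t^*+u}-I=b^2\{\rho(\tfrac12+u)-2\}+O(b^3Lu^2).
$$
\item[(c)] Expansion (\ref{eq:Iexp}) holds, and $2b^2\le I\le3b^2$. The function $I$ is continuous on $[0,c/\delta]$, and $I(b')-I(b)\ge b(b'-b)$ for $b\le b'\le c/\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p_i=te^{\theta y_i}/(1-t+te^{\theta y_i})$. Then $\psi_{\theta\theta}=\sum y_i^2p_i(1-p_i)$ and $|\log\{p_i(1-p_i)/v\}|\le|\theta y_i|$. For $0\le\theta\le1/\delta$, this gives $v/e\le\psi_{\theta\theta}\le ev$ and $\psi_{\theta\theta}=v\{1+O(\theta L)\}$. The claims follow by integrating from $\theta=0$, where $\psi=\psi_\theta=0$.

(b) If $v\le1/50$, the choice $\theta=10b$ gives $I_t\ge7b^2>I_{1/2}$. We may thus restrict $t$ to $[0.01,0.99]$. The function $\log(1-t+te^z)-tz-vz^2/2$ is smooth and vanishes to third order at $z=0$. Hence $\partial_t^j\partial_\theta^k(\psi-v\theta^2/2)=O(L\theta^{3-k})$ for $j+k\le2$ and $0\le\theta\le1/\delta$. Evaluating at $\theta_t$, we get
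$$
\partial_tI_t=-\partial_t\psi=b^2\rho'(t)+O(b^3L),\qquad
\partial_t^2I_t=-\partial_t^2\psi+\frac{(\partial_t\psi_\theta)^2}{\psi_{\theta\theta}}=b^2\rho''(t)+O(b^3L).
$$
Since $\rho'(1/2)=0$ and $\rho''\ge16$, the minimizer is $t^*=1/2+O(bL)$. The second derivative at $t^*+u$ is then $b^2\rho''(1/2+u)+O(b^3L)\ge14b^2$, and we integrate twice.

(c) For $u=O(bL)$ and $\theta=4b+O(b^2L)$, the cumulant expansion
$$
\psi=v\theta^2/2+v(1-2t)\gamma\theta^3/6+v(1-6v)\kappa\theta^4/24+O(\kappa\delta\theta^5)
$$
and (\ref{eq:moments}) give
$$
\theta b-\psi(\tfrac12+u,\theta)=2b^2-\frac{(\theta-4b)^2}8+\frac{\theta^2}2\Bigl(u+\frac{\gamma\theta}{12}\Bigr)^2+\frac{(3\kappa-2\gamma^2)\theta^4}{576}+O(\kappa\delta b^5).
$$
Taking $u=t^*-1/2$ and $\theta=4b$ bounds $I$ from below. Taking $u=-\gamma b/3$ and $\theta=\theta_{1/2+u}$ bounds it from above. This proves (\ref{eq:Iexp}). Finally, $I$ is the minimum over $t\in[0.01,0.99]$ of the functions $I_t(\cdot)$, whose derivatives $\theta_t$ lie in $[b,Cb]$.
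\end{proof}

By (c), $0\le\sqrt{I/2}-b\le Cb^2L$. For $x\ge1$, the function $e^{2x^2}\Pv(x)$ lies in $[1,2]$ and has derivative $O(e^{-x^2})$. On bounded intervals, $\Pv$ is Lipschitz and bounded away from zero. Therefore
\begin{equation}\label{eq:star}
\Pv^\star(b)=\Pv(b)e^{2b^2-I}+O(Le^{-I}),\qquad c'e^{-I}\le\Pv^\star(b)\le2e^{-I}.
\end{equation}
If $\delta>c$, then $b\le1$ and $L\ge c^3$, so (\ref{eq:main}) holds for a large enough constant. We assume from now on that $\delta\le c$ and $\sqrt\delta\le b\le c/\delta$. Smaller $b$ are treated at the end of Step~4.

\paragraph{2. Continuous time and localization.}

Let $T_1,\dots,T_P$ be independent and uniform on $(0,1)$, and set
$$
S_t=\sum_iy_i\1(T_i\le t),\qquad Q_t=\sum_iy_i^2\1(T_i>t),\qquad Q'_t=\sum_{i:|y_i|\le2L}y_i^2\1(T_i>t).
$$
We may take $W_P=\sup_t|S_t|$. Note that $Q'_0\ge1/2$ and $\sum_{T_i>t}y_i=-S_t$. On $[0,1)$, Dynkin's formula holds for $f(t,S_t,Q_t)$ with the drift
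$$
\cA f=\partial_tf+s^{-1}\sum_{i:T_i>t}\{f(t,S_t+y_i,Q_t-y_i^2)-f(t,S_t,Q_t)\}.
$$
Put $s_0=24b\delta$, $t_0=1-s_0$, and
\begin{gather*}
\tau=\inf\{t:|S_t|>b\},\qquad
\sigma=t_0\wedge\inf\{t:Q'_t<s/4\text{ or }Q_t>2s\},\qquad \cE=\{\tau<\sigma\},\\
\cB=\{\sigma<t_0\}\cup\{|S_t|>b/2\text{ for some }t\in[0,s_0]\cup[t_0,1]\}.
\end{gather*}
The events $\{W_P>b\}$ and $\cE$ coincide outside $\cB$. When $\tau<1$, let $R=|S_\tau|-b$.

The processes $S_t/s$, $Q_t/s$ and $Q'_t/s$ are martingales, and sums of independent variables at each time. We apply Bernstein's inequality in the maximal form given by Doob's inequality. Together with the symmetry $T_i\mapsto1-T_i$, it yields
\begin{equation}\label{eq:ends}
\PP\bigl(|S_t|>b/2\text{ for some }t\in[0,r]\cup[1-r,1]\bigr)\le Ce^{-c'b^2/r},\qquad s_0\le r\le1/2 .
\end{equation}
At $t_0$, the summands of $Q_t/s$ and $Q'_t/s$ and their total variances are at most $\delta^2/s_0$. Hence $\PP(\sigma<t_0)\le Ce^{-c's_0/\delta^2}$, and $\PP(\cB)\le Ce^{-c'b/\delta}$.

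We call a quantity \emph{negligible} if it is $O(\delta^{-C}e^{-c'b/\delta})$. Since $b/\delta\ge\max(\delta^{-1/2},b^2/c)$, such a quantity is $O(\delta^4e^{-3b^2})$, hence $O(\delta Le^{-I})$.

For $t<\sigma$, the \emph{box} at time $t$ is the set of $(x,q)$ with $|x-S_t|\le\delta$ and $Q_t-\delta^2\le q\le Q_t$. It contains every state reachable in one jump, and $s/5\le q\le\min(2s,1)$ on it. For $f=f(x,q)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
s\cA f=\cL f+O(L\,\mathcal Df),\qquad \cL f=\tfrac q2f_{xx}-xf_x-qf_q,
\end{equation}
where $\mathcal Df$ is the supremum over the box of $|f_{xxx}|+|f_{xq}|+\delta|f_{qq}|$.

\paragraph{3. The overshoot.}

The next lemma is a weighted analogue, for permutations, of the bound of \cite{lorden}.

\begin{lemma}\label{lem:over}
Let $\omega\ge0$ be Lipschitz and nondecreasing on $[0,t_0]$, with $\omega(t_0)=O(\delta^{-C})$. Up to a negligible term,
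$$
\PE[\omega(\tau)R;\cE]\le CL\,\PE[\omega(\tau)/(1-\tau);\cE].
$$
\end{lemma}

\begin{proof}
Let $2L\le a\le\delta$. Define $\phi(u)=u_+^3/(6a)$ for $u\le3a$, continued by its tangent beyond $3a$. Let $f(x)=\phi(u)$ with $u=|x|-b+2a$. Before $\tau\wedge\sigma$ we have $u\le2a$. If $u\le0$, then $f=0$ and $\cA f\ge0$. If $0<u\le2a$ and $|\eta|\le a$, then
$$
\phi(u+\eta)-\phi(u)-\eta\phi'(u)\ge u^2\eta^2/(6a^2),
$$
as one checks separately for $\eta\ge-u$ and $\eta<-u$. For $|\eta|>a$, the left side is nonnegative by convexity. No jump changes the sign of $x$ here, so
$$
s\cA f\ge\frac{u^2}{a^2}\Bigl(\frac{Q'_t}6-\frac{ab}2\Bigr)\ge\frac{u^2}{a^2}\cdot\frac s{48}.
$$
Also $f(0)=0$ and $f(S_\tau)\le9a(R+a)$. On $\cE^c$ we have $f(S_\sigma)\le Ca\1_{\cB}$. Dynkin's formula for $\omega f$ therefore gives
\begin{equation}\label{eq:occ}
\PE\int_0^{\tau\wedge\sigma}\omega(t)\1(|S_t|\ge b-a)\,dt\le432\,a\,\PE[\omega(\tau)(R+a);\cE]+Ca\,\omega(t_0)\PP(\cB).
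\end{equation}

Let $A=864$. If $\tau=T_i$, then $R\le|y_i|$ and $|S_{T_i-}|\ge b-|y_i|$. The jump at $T_i$ has intensity at most $1/s$. Moreover, when $|y_i|>AL/s$, the ratio $\omega(t)/s$ equals the nondecreasing function
$$
\omega_i(t)=\omega(t)\min\{1/s,\ |y_i|/(AL)\}.
$$
Distinguishing whether the crossing jump exceeds $AL/(1-\tau)$ or not, we get
$$
\PE[\omega(\tau)R;\cE]\le AL\,\PE\Bigl[\frac{\omega(\tau)}{1-\tau};\cE\Bigr]+\sum_{i:|y_i|>AL}|y_i|\,\PE\int_0^{\tau\wedge\sigma}\omega_i(t)\1(|S_t|\ge b-|y_i|)\,dt .
$$
Apply (\ref{eq:occ}) with $\omega_i$ and $a=|y_i|$. Up to a negligible term, the last sum is at most
$$
432\,\PE\Bigl[\sum_iy_i^2\omega_i(\tau)(R+|y_i|);\cE\Bigr]\le432\,\PE\Bigl[\omega(\tau)\Bigl(\frac RA+\frac L{1-\tau}\Bigr);\cE\Bigr].
$$
As $432/A=1/2$, the term in $R$ can be moved to the left side.
\end{proof}

\paragraph{4. Bounded thresholds.}

Consider the classical reflection series
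$$
H(x,q)=\sum_{k\in\mathbb Z\setminus\{0\}}(-1)^{k-1}\exp\{2kb(x-kb)/q\}.
$$
It is even in $x$, and satisfies $\cL H=0$, $H(\pm b,q)=1$ and $H(0,1)=\Pv(b)$. Put $w=2b(|x|-b)/q$. For $x\ge0$, the $k$th exponent is $kw-2k(k-1)b^2/q$. If $q\le2b^2$ and $w\le1$, it is at most $w-(|k|-1)^2$. Termwise differentiation gives, for derivatives of bounded order,
\begin{equation}\label{eq:H1}
|\partial_x^i\partial_q^jH|\le C(b/q)^iq^{-j}e^{w/2}\qquad(q\le2b^2,\ w\le1).
\end{equation}
By Poisson summation,
$$
1-H=\frac{\sqrt{2\pi q}}b\,e^{x^2/(2q)}\sum_{k=1,3,\dots}e^{-k^2\pi^2q/(8b^2)}\cos\frac{k\pi x}{2b},
$$
so that
\begin{equation}\label{eq:H2}
|\partial_x^i\partial_q^j(1-H)|\le Cb^{-i-2j}e^{-q/b^2}\qquad(q\ge2b^2,\ |x|\le2b).
\end{equation}
Outside $\cB$ we have $|S_\sigma|\le b/2$ and $Q_\sigma\le48b\delta$, so $H(S_\sigma,Q_\sigma)$ is negligible by (\ref{eq:H1}).

Now let $b\le b_0$, where $b_0\ge6$ is the absolute constant chosen in Step~5. We first bound $\varepsilon=\PP(\tau\wedge\sigma>1/2)$. For $f=4-x^2/b^2$ we have $s\cA f=(2S_t^2-Q_t)/b^2$. If $b^2\le1/32$, this gives $\cA f\le-f/(32b^2)$ before $\tau\wedge\sigma\wedge\frac12$. So $e^{t/(32b^2)}f(S_t)$, stopped at that time, is a positive supermartingale. It follows that, for all $b\le b_0$,
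\begin{equation}\label{eq:ball}
\varepsilon\le Ce^{-1/(64b^2)} .
\end{equation}

For $t<\tau\wedge\sigma$, we have $w\le5/12$ on the box. By (\ref{eq:H1}) and (\ref{eq:H2}), on the box,
$$
|H|\le C,\qquad |H_x|\le C/(bs),\qquad \mathcal DH\le Cb^{-5}s+Cs^{-3}\1(|S_t|>b/2),
$$
and $|H_x|+\mathcal DH\le C$ if $t\le3/4$. The Cauchy--Schwarz inequality, (\ref{eq:ends}) and (\ref{eq:ball}) give
$$
\PE\int_0^{\tau\wedge\sigma}\mathcal DH\,\frac{dt}s\le C+C\sqrt\varepsilon\Bigl(b^{-5}+\int_0^{1/2}s^{-4}e^{-c'b^2/s}ds\Bigr)\le C .
$$
Dynkin's formula and (\ref{eq:taylor}) thus yield $\Pv(b)=\PE[H(S_\tau,Q_\tau);\cE]+O(L)$.

On $\cE$, we have $|H(S_\tau,Q_\tau)-1|\le C\omega(\tau)R$ with $\omega(t)=1+(t-\frac12)_+/(bs)$. By (\ref{eq:ends}), $\PE[(1-\tau)^{-4};\cE]\le Cb^{-8}$. Hence
$$
\PE[\omega(\tau)/(1-\tau);\cE]\le2+C\sqrt\varepsilon\,b^{-5}\le C,
$$
and Lemma~\ref{lem:over} gives
\begin{equation}\label{eq:BE}
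\PP(W_P>b)=\Pv(b)+O(L).
\end{equation}
By (\ref{eq:H2}), $1-\Pv(\sqrt\delta)\le Ce^{-1/\delta}\le CL$, so (\ref{eq:BE}) extends to $b<\sqrt\delta$ by monotonicity. Together with (\ref{eq:star}) and $I-2b^2=O(b^3L)$, this proves (\ref{eq:main}) for $b\le b_0$.

\paragraph{5. Time spent near a large threshold.}

Let $b\ge6$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$
\tilde H=H\chi(w),\qquad g=-\cL\tilde H .
$$
Then $\tilde H$ satisfies (\ref{eq:H1}) and vanishes for $w\ge1$. The function $g$ vanishes unless $0<w<1$, and
\begin{equation}\label{eq:g}
|\partial_x^i\partial_q^jg|\le C(b^2/q)(b/q)^iq^{-j}\qquad(q\le3).
\end{equation}
Write $z_t^\pm=b(\pm S_t-b)/s$ and $z_t=\max(z_t^+,z_t^-)$.

\begin{lemma}\label{lem:marg}
There is an absolute constant $b_0\ge6$ such that, for $b_0\le b\le c/\delta$,
\begin{align}
\int_0^{t_0}s^{-4}\,\PP(|z_t|\le4)\,dt&=O(b^{-2}e^{-I}),\label{eq:m1}\\
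\PE\int_0^\sigma g(S_t,Q_t)\,\frac{dt}s&=\Pv(b)e^{2b^2-I}+O(bLe^{-I}).\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
Replacing $y$ by $-y$ turns $\psi(t,\theta)$ into $\psi(1-t,\theta)$ and leaves $I$ unchanged. It is thus enough to treat $z_t^+$ and $g_+=g\1(x>0)$, with half of the main term in (\ref{eq:m2}). Let $\zeta$ be smooth, supported in $[1/8,3]$ and equal to $1$ on $[1/4,2]$. We may replace $g_+(x,q)$ by $g_+(x,q)\zeta(q/s)$, and both domains of integration by $[s_0,t_0]$. These changes matter only on $\cB$, so their cost is negligible.

We write $O^*(a)$ for a quantity bounded in absolute value by $e^{C/v}a$, where $C$ does not depend on $b_0$.

\emph{Fixed time.} Let $t\in[s_0,t_0]$, so that $v\ge12b\delta$. Let $\tilde\PP$ have density $\exp\{\theta_tS_t-\psi(t,\theta_t)\}$ with respect to $\PP$. Under $\tilde\PP$, the variables $\1(T_i\le t)$ are independent, with means $p_i=t+O(b|y_i|)$. The sum $S_t$ has mean $b$ and variance $\tilde v=\psi_{\theta\theta}(t,\theta_t)$. The sum $Q_t$ has mean $\bar q=s+O(bL)$ and variance at most $\kappa\le L$.

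By the Berry--Esseen theorem, the Kolmogorov distance between the law of $S_t-b$ and $N(0,\tilde v)$ is $O^*(L)$. As $L\le1/b$,
\begin{equation}\label{eq:window}
\tilde\PP(|S_t-b|\le4/b)=O^*(1/b),\qquad\text{hence}\qquad\PP(|z_t^+|\le4)=e^{-I_t}O^*(1/b).
\end{equation}
The contribution of time $t$ to (\ref{eq:m2}) is $e^{-I_t}\tilde\PE\,\Gamma(S_t,Q_t)$, where
$$
\Gamma(x,q)=s^{-1}e^{-\theta_t(x-b)}g_+(x,q)\zeta(q/s).
$$
This function vanishes unless $b\le x\le b+2/b$, and $\partial_x^i\partial_q^j\Gamma=O^*(b^{2+i})$ by (\ref{eq:g}). Expand it to first order in $q$ at $\bar q$. The remainder has mean $O^*(b^2L)$. With $S^{(i)}=S_t-y_i\1(T_i\le t)$, the linear term has mean
$$
\tilde\PE[\Gamma_q(S_t,\bar q)(Q_t-\bar q)]=-\sum_iy_i^2p_i(1-p_i)\,\tilde\PE\bigl[\Gamma_q(S^{(i)}+y_i,\bar q)-\Gamma_q(S^{(i)},\bar q)\bigr].
$$
The $i$th difference is $O^*(b^3|y_i|)\1(|S_t-b|\le3/b)$, so this mean is $O^*(b^2L)$ by (\ref{eq:window}).

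In the leading term, replacing $\bar q$ by $s$ costs $O^*(b^2L)$, again by (\ref{eq:window}). Replacing the law of $S_t-b$ by $N(0,\tilde v)$ costs the same, because $\Gamma(\cdot,s)$ has total variation $O^*(b^2)$. Let $\varphi_v$ be the $N(0,v)$ density. By Lemma~\ref{lem:rate}(a), $e^{-\theta_tu}\varphi_{\tilde v}(u)=e^{-bu/v}\varphi_v(u)+O^*(bL)$ for $0\le u\le2/b$. Altogether,
\begin{equation}\label{eq:local}
\tilde\PE\,\Gamma(S_t,Q_t)=m(t)+O^*(b^2L),\qquad m(t)=\frac1s\int_0^{2/b}g_+(b+u,s)e^{-bu/v}\varphi_v(u)\,du .
\end{equation}
By (\ref{eq:g}), $|m|+|m'|=O^*(b)$ on $(0,1)$.

\emph{The Brownian identity.} The process $\tilde H(B_t,s)$ is bounded, starts at $\Pv(b)$ and tends to $0$ as $t\to1$. By It\^o's formula, its drift is $-g(B_t,s)/s$. Since $\varphi_v(b+u)=e^{-b^2\rho(t)}e^{-bu/v}\varphi_v(u)$, we obtain
\begin{equation}\label{eq:ito}
\int_0^1m(t)e^{-b^2\rho(t)}dt=\tfrac12\Pv(b).
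\end{equation}

\emph{Integration in time.} Put $J_1(t)=e^{I-I_t}$ on $[s_0,t_0]$, and $J_2(t)=e^{2b^2-b^2\rho(t)}$ on $(0,1)$. If $|t-1/2|\ge0.48$, then $v\le1/50$. For such $t$, Lemma~\ref{lem:rate} shows that both functions are at most $e^{-b^2/(12v)}$ and that $J_1-J_2=O^*(b^3L)e^{-b^2/(12v)}$. Choose $b_0$ so large that each of the finitely many factors $e^{C/v}$ met in this proof, including those arising from products with $m$, is at most $e^{b^2/(24v)}$. For these $t$, there remains a factor $e^{-b^2/(24v)}\le e^{-2b^2}$.

Together with Lemma~\ref{lem:rate}(b), this gives $\int_{s_0}^{t_0}e^{C/v}J_1\,dt=O(1/b)$. So (\ref{eq:window}) implies (\ref{eq:m1}), and the error in (\ref{eq:local}) contributes $O(bLe^{-I})$ to (\ref{eq:m2}). By (\ref{eq:ito}), it remains to prove that
\begin{equation}\label{eq:laplace}
\int_{s_0}^{t_0}mJ_1\,dt=\int_0^1mJ_2\,dt+O(bL).
\end{equation}
For $|u|\le0.485$, Lemma~\ref{lem:rate}(b) gives
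$$
|(mJ_1)(t^*+u)-(mJ_2)(\tfrac12+u)|\le C(b^2L+b^4Lu^2)e^{-7b^2u^2},
$$
whose integral is $O(bL)$. The remaining parts of the two domains lie in $\{|t-1/2|\ge0.48\}$. On their intersection, $m(J_1-J_2)=O(b^4Le^{-2b^2})$. Within $[s_0,t_0]$, they differ by a set of length $O(bL)$, on which both integrands are $O(be^{-2b^2})$. Outside $[s_0,t_0]$, $|m|J_2\le be^{-b^2/(24s_0)}$, which is negligible. This proves (\ref{eq:laplace}).
\end{proof}

\paragraph{6. Large thresholds.}

Let $b\ge b_0$ and $t<\sigma$. Each $z=z^\pm_t$ has drift $-b^2/s^2$ and jumps of size at most $1/24$. As $Q_t\le2s$, every smooth function $\beta$ satisfies
\begin{equation}\label{eq:beta}
\bigl|\cA\{s^{-2}\beta(z)\}-2s^{-3}\beta(z)+b^2s^{-4}\beta'(z)\bigr|\le b^2s^{-4}\sup_{|z'-z|\le1/24}|\beta''(z')| .
\end{equation}
We apply Dynkin's formula between $\tau\wedge\sigma$ and $\sigma$ to $f=s^{-2}\{\beta(z_t^+)+\beta(z_t^-)\}$, for two choices of $\beta$.

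First take $\beta\ge0$ supported in $[-1,2]$ and equal to $1$ on $[0,1]$. Then $|\cA f|\le Cb^2s^{-4}\1(|z_t|\le4)$, and $f$ vanishes at time $\sigma$ outside $\cB$. By (\ref{eq:m1}),
\begin{equation}\label{eq:G1}
\PE[(1-\tau)^{-2};\cE]=O(e^{-I}).
\end{equation}
Next take $\beta(z)=e^{z/2}\chi(z-2)$. Since $2/36-1/2+e^{1/48}/4<-1/6$, inequality (\ref{eq:beta}) gives
$$
\cA f\le-\tfrac16b^2s^{-4}e^{z_t/2}\1(z_t\le2)+Cb^2s^{-4}\1(|z_t|\le4).
$$
As $0\le f\le Cs^{-2}$, we deduce from (\ref{eq:m1}) and (\ref{eq:G1}) that
\begin{equation}\label{eq:G2}
\PE\int_{\tau\wedge\sigma}^\sigma s^{-4}e^{z_t/2}\1(z_t\le2)\,dt=O(b^{-2}e^{-I}).
\end{equation}

We finally apply Dynkin's formula to $\tilde H$ on the same interval. On the box, $w=(2s/q)z'$ with $2s/q\ge1$ and $|z'-z_t|\le1/24$. So (\ref{eq:H1}) gives $\mathcal D\tilde H\le C(b/s)^3e^{z_t/2}\1(z_t\le2)$. The term at time $\sigma$ has negligible mean, and $g(S_t,Q_t)=0$ before $\tau$. By (\ref{eq:taylor}) and (\ref{eq:G2}),
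$$
\PE[\tilde H(S_\tau,Q_\tau);\cE]=\PE\int_0^\sigma g(S_t,Q_t)\,\frac{dt}s+O(bLe^{-I}).
$$
On $\cE$, $|\tilde H(S_\tau,Q_\tau)-1|\le CbR/(1-\tau)$. By Lemma~\ref{lem:over} with $\omega=1/s$ and by (\ref{eq:G1}), the left side equals $\PP(\cE)+O(bLe^{-I})$. Hence (\ref{eq:m2}) gives
$$
\PP(W_P>b)=\Pv(b)e^{2b^2-I}+O(bLe^{-I}).
$$
With (\ref{eq:star}), this proves (\ref{eq:main}) for $b\ge b_0$, and Theorem~\ref{th:main} follows.\hfill$\square$

\subsection{Proof of Theorem \ref{th:rate}}

For $b\le c/\delta$, Theorem~\ref{th:main} and (\ref{eq:star}) give $|\PP(W_P>b)-\Pv(b)|\le C(1+b)^3Le^{-2b^2}$. For larger $b$, both tails are at most $Ce^{-2c^2/\delta^2}\le CL$, by monotonicity. This is the upper bound.

For the lower bound, $o(\cdot)$ refers to $\delta\to0$, uniformly in $y$ and in $b\in[1,2]$. We use two classical facts.
\begin{itemize}
\item \emph{Invariance principle} \citep[Chapter~3]{sw}. If arrays of weights satisfy $\max|a_j|\to0$ and $\sum a_j^2\to q$, then the process $\sum a_j\{\1(T_j\le t)-t\}$ converges weakly to $\sqrt qB$.
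\item \emph{Harris's inequality} \citep{harris}. Two events depending on independent real variables are nonnegatively correlated if, in each variable, they are monotone in the same direction.
\end{itemize}

\paragraph{1. Reduction to the overshoot.}

Let $K=H_{xxx}/6-H_{xq}$, which is odd in $x$. One more term in Taylor's formula, together with (\ref{eq:H1}), gives before $\tau\wedge\sigma$
$$
s\cA H=K(S_t,Q_t)\sum_{T_i>t}y_i^3+O\bigl(\kappa\{s+s^{-4}\1(|S_t|>b/2)\}\bigr).
$$
By (\ref{eq:ends}),
$$
\PE\int_0^{\tau\wedge\sigma}\cA H\,dt=\sum_iy_i^3e_i+O(\kappa),\qquad
e_i=\int_0^1\PE[K(S_t,Q_t);\,t<T_i\wedge\tau\wedge\sigma]\,\frac{dt}s .
$$
We claim that $\max_i|e_i|=o(1)$. Take any sequence of triples $(y,i,b)$ with $\delta\to0$ and $b$ convergent. Then $\sigma\to1$ and $Q_t\to s$ in probability. Deleting the $i$th term changes $S$ by at most $\delta$, so $(S,T_i)$ converges to a Brownian bridge and an independent uniform variable. The integrand of $e_i$ thus tends to $\PE[K(B_t,s);\sup_{r\le t}|B_r|\le b]$, which is zero by symmetry. It is bounded, by (\ref{eq:H1}) and (\ref{eq:ends}), and the claim follows.

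For $x\ge0$, $q\le1\le b$ and $0\le w\le1/2$, the derivative of $H$ in $w$ at fixed $q$ is at least
$$
1-\sum_{k\ne0,1}|k|e^{k_+/2-2k(k-1)}\ge1/2 .
$$
Hence $H(S_\tau,Q_\tau)\ge1+R$ on $\cE$. Since $\kappa$ and all negligible terms are $o(L)$, Dynkin's formula gives
\begin{equation}\label{eq:low}
\Pv(b)-\PP(W_P>b)\ge\PE[R;\tau<1]-o(L).
\end{equation}

\paragraph{2. Lower bound on the overshoot.}

For $y_i\ge L/2$, let $A_i$ be the event that $S_{T_i-}\in[1,3/2]$ and $-1\le S_r\le S_{T_i-}+y_i/2$ for all $r<T_i$. For $y_i\le-L/2$, define $A_i$ in the same way from $-y$. On $A_i$, we have $\tau=T_i$ whenever $b-|S_{T_i-}|\in[|y_i|/2,|y_i|)$. These sets of thresholds lie in $[1,2]$ and are disjoint for distinct $i$. Therefore
\begin{equation}\label{eq:records}
\int_1^2\PE[R;\tau<1]\,db\ge\frac18\sum_{i:|y_i|\ge L/2}y_i^2\,\PP(A_i).
\end{equation}
We have $\sum_{|y_i|\ge L/2}|y_i|^3\ge L/2$. In view of (\ref{eq:low}) and (\ref{eq:records}), it suffices to prove that $\PP(A_i)\ge c'y_i$ when $y_i\ge L/2$ and $\delta$ is small.

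Condition on $T_i=t\in[1/4,1/2]$, and let $S'$ be the process $S$ without its $i$th term. Reflecting the points $T_j<t$ to $t-T_j$ preserves their law. So the conditional probability of $A_i$ is at least
\begin{equation}\label{eq:tube}
\PP\bigl(-y_i/2\le S'_r\le2\text{ for all }r\le t,\ \ 1\le S'_t\le3/2\bigr).
\end{equation}
The martingale $N_r=(S'_r+ry_i)/(1-r)$ starts at $0$. Let $\nu$ be its exit time from $[-y_i/4,1/2]$. Let $V_1$ be the event that $\nu\le1/8$ and the exit is at the top, and $V_2$ the event that $N\ge-y_i/4$ on $[0,1/8]$. Since $N_{\nu\wedge1/8}\le1$, optional stopping gives $\PP(V_1)+\PP(V_2)\ge y_i/5$. By Harris's inequality and the invariance principle,
$$
\PP(V_1)\ge\PP(V_2,\ N_{1/8}>1/2)\ge\PP(V_2)\,\PP(N_{1/8}>1/2)\ge c'\,\PP(V_2).
$$
Thus $\PP(V_1)\ge c'y_i$.

On $V_1$, the path $S'$ stays in $[-y_i/2,1]$ until $\nu$, and $S'_\nu\in[1/4,1]$. By Hoeffding's inequality, $\sum_{j\ne i}y_j^2\1(T_j>1/8)\ge1/2$ except with probability at most $e^{-c'/\delta^2}=o(L)$. So, with probability at least $c'y_i$, the event $V_1$ occurs and the squared scores remaining at time $\nu$ sum to at least $1/2$.

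From any such state, the conditional probability that $S'$ stays in $(0,2)$ on $[\nu,t]$ and ends in $(1,3/2)$ is bounded below, uniformly for small $\delta$. Indeed, take any sequence of such states and times $t$ with $\delta\to0$. Along a subsequence, $\nu$, $S'_\nu$, $t$ and the remaining sum of squares converge. The remaining $T_j$ are independent and uniform on $(\nu,1)$. By the invariance principle, the rest of the path converges to a nondegenerate Brownian bridge from a point of $[1/4,1]$ to $0$. Since $t-\nu\ge1/8$ and $t\le1/2$, the limiting open event has positive probability. Hence (\ref{eq:tube}) is at least $c'y_i$, as required.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

As observed by LLC, $U_i/P=F_P(\underline X(i)^-)+G_P(\overline X(i))-1$, where $F_P$ and $G_P$ are the empirical versions of $F$ and $G$. The Dvoretzky--Kiefer--Wolfowitz inequality states that $\PP(\|F_P-F\|_\infty>u)\le Ce^{-2Pu^2}$, and likewise for $G$. Combined with Hoeffding's inequality, it gives $P^{-3}\sum U_i^2\ge\varsigma^2/4$ outside an event of probability at most $Ce^{-c'\varsigma^4P}$. Since $|U_i|\le P$, outside this event we have
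\begin{equation}\label{eq:good}
P^{-1/2}\le L\le\sqrt\kappa\le\delta\le2/(\varsigma\sqrt P).
\end{equation}

(i) Average the integrated lower bound and the upper bound of Theorem~\ref{th:rate} over the vectors $y$ satisfying (\ref{eq:good}).

(ii) Uniformly over these $y$ and over $b=O(P^{1/4})$, Theorem~\ref{th:main} and (\ref{eq:star}) give
$$
\PP_y(W_P>b)/\Pv(b)=\exp\{-\tfrac49(3\kappa-2\gamma^2)b^4\}+o(1).
$$
The exceptional event has probability $o(\Pv(b))$. So the unconditional ratio tends to $1$ uniformly for $b\le b_P=o(P^{1/4})$. At $b=aP^{1/4}$, for any fixed $a>0$, its upper limit is at most $e^{-4a^4/9}<1$.

(iii) Let $y$ satisfy (\ref{eq:good}). The function $\Pv^\star$ is nonincreasing. By Lemma~\ref{lem:rate}(c), on $[0,c/\delta]$ it is continuous, strictly decreasing and at most $2e^{-2b^2}$. For $c_1$ small and $P$ large, there is thus $b_\alpha<c/\delta$ with $\Pv^\star(b_\alpha)=\alpha$, and $2b_\alpha^2\le\log(2/\alpha)$. The events $\{\Pv^\star(W_P)<\alpha\}$ and $\{W_P>b_\alpha\}$ coincide. Apply (\ref{eq:main}) at $b_\alpha$ and average over $y$. For $c_1$ small, the exceptional event has probability at most $C_1\alpha P^{-1/2}$.\hfill$\square$

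\end{document}
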